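# Two Dichotomies for Costs Combined with the SEQUENCE Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

FOCUS asks for concentrated solutions, and SEQUENCE bounds the load of every window of a given length. We determine which costs on consecutive 0/1 variables can be propagated jointly with SEQUENCE, when the window length and the domains are part of the input. For any set of cost functions that may be posted on arbitrary intervals, the conjunction is polynomial if the functions are all multimodular, all min-closed or all max-closed, and NP-complete otherwise. A single finite, additive, polynomial-time computable cost on the whole sequence gives a polynomial problem if it is multimodular. Otherwise the problem is NP-complete, also with ATMOSTSEQCARD in place of SEQUENCE. FOCUS and its three generalizations are on the hard side as soon as blocks may have length two.

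## 1 Introduction

A schedule usually has to meet demands over periods of time, and some shapes of schedule are cheaper than others. Constraint programming has efficient tools for both aspects.

Let $X=[x_1,\dots,x_n]$ be 0/1 variables, some of which may be fixed by their domains. An AMONG constraint bounds from both sides the number of ones in an interval of $X$. SEQUENCE$(l,u,q)$ requires between $l$ and $u$ ones in every window of $q$ consecutive variables [Beldiceanu and Contejean, 1994]. Domain consistency (DC) is polynomial for SEQUENCE, and for any conjunction of AMONG constraints on intervals [van Hoeve et al., 2006; Maher et al., 2008]. ATMOSTSEQCARD keeps only the bound $u$ and fixes the total number of ones. It has a linear-time propagator [Siala et al., 2012]. We write ATLEASTSEQCARD for the version that keeps $l$ instead.

Concentration is expressed by the following constraints. They only distinguish high values from low ones, so we state them on 0/1 variables.

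**Definition 1** ([Petit, 2012; Narodytska et al., 2013]). FOCUS holds iff the ones of $X$ can be partitioned into at most $y$ blocks of consecutive positions, each of length at most $len$. SPRINGYFOCUS also allows up to $h$ zeros in the interior of each block. WEIGHTEDFOCUS and WEIGHTEDSPRINGYFOCUS require in addition that the blocks have total length at most $z$.

Narodytska et al. give complete propagators and apply them to *Scheduling with Rentals*. There, a block is a period during which a machine is rented, and the demands are AMONG constraints on intervals. Their model filters the rentals and the demands separately. This raises the question of whether one polynomial propagator could handle both and, more generally, which costs admit such a propagator.

We answer with two classifications, in which $q$ and the domains belong to the input. Theorem 1 covers every set of cost functions and hard rules that may be posted on intervals. Theorem 2 covers one finite, additive, efficiently computable cost posted on all of $X$, such as the number of rentals. In both settings, either DC is polynomial with arbitrary interval demands, or a single SEQUENCE makes satisfiability NP-complete.

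In Theorem 2 the boundary has a simple meaning. Take two schedules, keep the positions where they agree, and deal the remaining ones alternately to the two. The problem is polynomial if this never increases the total cost. One pair on which the cost prefers concentration makes it NP-complete.

The polynomial cases follow from known results on max-closed constraints [Jeavons and Cooper, 1995] and multimodular functions [Hajek, 1985; Murota, 2005]. Our contribution is that all other cases are hard. Earlier work identifies tractable conjunctions of AMONG constraints [Régin, 2005; Dalmau, 2017] and one tractable cost, soft SEQUENCE [Maher et al., 2008]. Submodular costs are known to be maximally tractable when scopes are arbitrary [Cohen et al., 2006; Bodirsky et al., 2018]. There are also classifications for planar instances over finite domains [Fulla and Živný, 2016]. These results do not apply here, since our hard instances have disjoint scopes that interact only through one uniform sliding window. From Cohen et al. we borrow the idea of turning a non-submodular function into a disequality.

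## 2 Multimodular and Closed Costs

A *cost function* of arity $r\ge1$ is a map $f:\{0,1\}^r\to\mathbb Z\cup\{\infty\}$. A *profile* is a vector $p=(p_0,\dots,p_r)$ of integers with all $p_t-p_{t-1}\in\{0,1\}$. We do not require $p_0=0$. We write $f(p)$ for the value of $f$ on the word of differences, and call $p$ *allowed* if $f(p)<\infty$. Profiles are closed under componentwise minimum $\wedge$ and maximum $\vee$.

**Definition 2.** A cost function $f$ is:

1. *multimodular* iff $f(a\wedge b)+f(a\vee b)\le f(a)+f(b)$ for all profiles $a,b$;
2. *min-closed* iff it has at most one finite value and its allowed profiles are closed under $\wedge$;
3. *max-closed* iff the same holds with $\vee$.

For functions invariant under adding a constant to all coordinates, the inequality in (1) holds for all pairs iff
$$f(\lfloor (a+b)/2\rfloor)+f(\lceil (a+b)/2\rceil)\le f(a)+f(b)$$
holds for all pairs [Murota, 2003, Chapter 7]. The words of these two midpoints are those produced by the alternate dealing described in the introduction.

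**Example 1.** Any sum of convex functions of interval sums is multimodular. This includes the number of breaks, $\sum_t|x_t+x_{t+1}-1|$. Forbidding the word $0011$ means $p_2\ge\min(p_0+1,p_4-1)$, which is min-closed. Forbidding $010$ is in none of the three classes, because
$$(0,0,1,1)=(0,0,1,2)\wedge(1,1,1,1)=(-1,0,1,1)\vee(0,0,0,0).$$

**Definition 3.** Let $\Gamma$ be a set of cost functions. A *$\Gamma$-model* consists of $X$ with its domains, AMONG constraints on intervals, *terms* $f(x_{s+1},\dots,x_{s+r})$ with $f\in\Gamma$, and an integer $y$. A solution satisfies the AMONG constraints and makes the sum of the terms at most $y$. We call $\Gamma$ *tame* iff its members are all multimodular, all min-closed or all max-closed.

Each term is given by a table or by a possibly nondeterministic automaton with integer costs. In the latter case its value is the cost of a cheapest accepting run.

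**Lemma 1.** *If $\Gamma$ is tame, DC can be enforced on $\Gamma$-models in polynomial time.*

*Proof.* It suffices to decide satisfiability, since we can test each value in turn. Use the prefix sums $p_0=0,p_1,\dots,p_n\in[0,n]$. Let $P$ be the set of these vectors that respect the domains and the AMONG constraints and make every term finite.

In the multimodular and min-closed cases, each of these conditions is closed under $\wedge$. To find the least member of $P$ above a vector $b\ge0$, repeatedly take a condition violated by $b$. Raise $b$ on its scope to the least satisfying tuple above $b$, and fail if there is none. For a term, this tuple is found by dynamic programming over triples (position, state, prefix sum). There are at most $n(n+1)$ raises, and $b$ stays below every member of $P$ that was above it.

This settles the min-closed case, where all members of $P$ have the same cost. The max-closed case is symmetric.

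In the multimodular case, the sets $\{(t,k):1\le k\le p_t\}$, for $p\in P$, are closed under union and intersection, and the cost is submodular on them. We can compute the least set, the greatest set, and the least set containing a given element. With these data and an evaluation oracle, a submodular function can be minimized in polynomial time [Schrijver, 2000]. ∎

**Proposition 1.** *Given a deterministic automaton with integer costs, let $\Gamma$ consist of the functions it computes on the words of each length. Whether $\Gamma$ is tame can be decided in polynomial time.*

*Proof.* Complete the automaton with a rejecting sink. Run four copies on two words and on the two words dealt from them, with one bit for whose turn it is. Multimodularity fails iff the first two copies can accept while either another copy rejects or the last two cost more. This is decided by reachability and shortest paths. Two copies similarly detect accepted words of equal length and different costs.

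Each letter of $a\wedge b$ is determined by the letters of $a$ and $b$ and the sign of the current difference $a_t-b_t$. Thus three copies and one counter, with a guessed initial value, recognize the failures of closure under $\wedge$. The same holds for $\vee$. Emptiness of one-counter automata is polynomial. ∎

## 3 Costs with SEQUENCE

**Theorem 1.** *If $\Gamma$ is tame, DC on $\Gamma$-models is polynomial. Otherwise satisfiability is NP-complete, even when the AMONG constraints form one SEQUENCE and the terms have disjoint scopes.*

If we write $X$ in rows of length $q$, then SEQUENCE only compares each prefix sum with its neighbors in the adjacent rows. This creates two difficulties. Information cannot cross, so we have no global constant against which to measure prefix sums. Also, we cannot insert auxiliary variables inside a term, so we will only bound its prefix sums from below and from above. We first prove hardness in a setting with these two limitations, and then simulate that setting. The proofs of Lemmas 2, 4 and 6 are in the Appendix.

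### Plane networks

**Definition 4.** An *$f$-box* is a function $\Phi(D,U)\in\mathbb Z\cup\{\infty\}$ of two profiles such that:

1. adding one integer to all arguments does not change $\Phi$;
2. $\Phi(D,U)<\infty$ iff $D\le p\le U$ for some allowed profile $p$ of $f$;
3. $\Phi(p,p)=f(p)$.

A *network* consists of integer variables, *links* $v-v'\in[a,b]$ with integer bounds, and occurrences of boxes. The arguments of a box are its *ports*, and they always carry the links that make $D$ and $U$ profiles. The cost is the sum of the boxes.

The graph of a network has a vertex for each variable and each box, an edge for each link, and an edge from each box to each of its ports. The network is *plane* if this graph is drawn without crossings, with the ports of every box in the counterclockwise order $D_0,\dots,D_r,U_r,\dots,U_0$.

A *gadget* is a plane network whose variables are connected by links, with two or three *terminals* on the outer face. Its cost for given terminal values is the minimum over its other variables. Up to translation, a gadget has finitely many solutions.

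**Lemma 2.** *Suppose $\Gamma$ is not tame, and fix any $f$-box for each $f\in\Gamma$. There is a gadget $\mathrm{Hole}(v,v')$ whose cost has a finite minimum, attained exactly when $|v-v'|=1$.*

**Lemma 3.** *Under the same assumptions, a planar graph $G$ can be turned in polynomial time into a plane network and an integer $y$ such that $G$ is 3-colorable iff some solution costs at most $y$. The link bounds are bounded by a constant, and so are the values of some such solution when one exists.*

*Proof.* Make each vertex of $G$ a variable. Replace each edge $\{a,b\}$ by new variables $s,t,w$ with
$$a-s\in[0,1],\quad t-s\in[0,1],\quad \mathrm{Hole}(a,t),$$
$$\mathrm{Hole}(w,s),\quad t-w\in[0,1],\quad b-w\in[0,1].$$
These form two triangles with the common side $st$, followed by the edge $wb$, so the network is plane. Let $y$ be the sum of the minimum costs of all copies of Hole. The cost is at most $y$ iff every copy is at its minimum.

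Translate so that $s=0$. Then $(a,t,w)$ is $(1,0,-1)$ or $(0,1,1)$, so the possible values of $b-a$ are exactly $-2,-1,1,2$. Reducing a solution modulo 3 gives a proper coloring. Conversely, a coloring by $0,1,2$ extends to a solution with bounded values. ∎

### Grids

**Definition 5.** A *grid* has integer variables $v(i,t)$, for $1\le i\le R$ and $0\le t\le m$, with rows numbered upwards. *Column* $t$ consists of the horizontal edges from $v(i,t-1)$ to $v(i,t)$. *Gap* $i$ consists of the vertical edges from $v(i,t)$ to $v(i+1,t)$. Four conditions hold:

1. Each horizontal edge is free or carries a link on $v(i,t)-v(i,t-1)$.
2. Each vertical edge is free, *rising* ($v(i+1,t)\ge v(i,t)$) or *tight* ($v(i+1,t)=v(i,t)$).
3. Each column is *wide* or *narrow*. Every edge of a narrow column carries $[0,0]$ or $[0,1]$. A *channel* is a maximal run of narrow columns.
4. In each gap, the vertical edges that touch a given channel are all free or all rising.

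Each row of a channel is thus a profile. A solution is *$M$-small* if its values lie in $[-M/2,M/2]$ and it is zero on the two *borders* $t=0$ and $t=m$.

We simulate a box of arity $r$ by a *staircase of order $K\ge1$*. This is a rectangle crossed by a channel of $r$ columns, whose vertices in each row are numbered $0,\dots,r$. Its *interior rows* are, from the bottom, lower rows $0,\dots,r$, then $K$ middle rows, then upper rows $0,\dots,r$. The ports $U_0,\dots,U_r$ lie on its top side, to the left of the channel. The ports $D_0,\dots,D_r$ lie on its bottom side, to the right of the channel. Both lists run from left to right. The constraints are as follows.

- The vertical channel edges between interior rows are rising.
- In upper row $k$, links $[0,0]$ join channel vertex $k$ to the vertex below $U_k$. Rising edges lead from that vertex up to $U_k$.
- In lower row $k$, links $[0,0]$ join channel vertex $k$ to the vertex above $D_k$. Rising edges lead from $D_k$ up to that vertex.
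- The other narrow edges of the interior rows carry $[0,1]$. All remaining edges inside the rectangle are free.

Outside the channel, the paths to different ports are disjoint.

**Property 1.** *Let the ports hold profiles $D$ and $U$. Every middle row $p$ satisfies $D\le p\le U$. Conversely, any profile between $D$ and $U$ can be placed in all the middle rows. If $D=U$, the interior rows of the channel can be filled in only one way.*

*Proof.* For each $t$, a path of equalities and rising edges leads from $D_t$ to $U_t$. It passes through channel vertex $t$ of every row from lower row $t$ to upper row $t$. This gives the bounds. When $D=U$, these paths and the links $[0,0]$ determine every channel vertex of the interior rows. For the converse, put $(D_{\min(k,t)})_t$ in lower row $k$ and $(U_{\max(k,t)})_t$ in upper row $k$. ∎

A *pole* is a maximal nonempty vertical path of tight edges.

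**Lemma 4.** *For fixed $K$, a plane network can be turned in polynomial time into a grid where each box becomes a staircase of order $K$, each variable a tree of equalities, and each link a horizontal edge, with no further restriction on their values. Moreover:*

1. *each channel belongs to one staircase and carries $[0,0]$ outside its interior rows;*
2. *no pole ends in an interior row, in row $1$ or in row $R$;*
3. *all edges that meet the borders are free.*

### One SEQUENCE constraint

**Lemma 5.** *Given a grid with links inside $[-M,M]$, one can build domains for $X$ and one constraint SEQUENCE$(l,u,q)$, in time polynomial in $M$ and the size of the grid, such that:*

1. *the rows of the channels correspond to disjoint intervals of $X$;*
2. *every solution $X$ yields a solution of the grid with the same words in the channels;*
3. *every $M$-small solution of the grid arises in this way.*

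*If the grid has no tight edge, (2) needs only the lower bound $l$.*

*Proof.* Row $i$ becomes the $i$th *segment* of $q$ consecutive variables. The columns appear in order and occupy the same positions in every segment.

A narrow column is one variable, whose domain is its link. A wide column is $2M$ variables, and represents their sum minus $M$. We impose a link $[a,b]$ by fixing $M+a$ of them to 1 and $M-b$ to 0. A free horizontal edge is treated as $[-M,M]$. With $v(1,0)=0$ and $v(i+1,0)=v(i,m)$, an instantiation of $X$ then defines all the $v(i,t)$.

For the vertical edges we insert fixed variables. A *bracket* for gap $i$ consists of two runs of $3M$ positions, present in every segment. In a *negative* bracket, the first run is 1 and the second is 0 in segments $1,\dots,i$, and the opposite holds in later segments. A *positive* bracket is the complement.

For a rising or tight edge above $v(i,t)$ that touches no channel, insert a negative bracket for gap $i$ between columns $t$ and $t+1$. If the edge is tight, insert a positive bracket after it. If the edges of gap $i$ along a channel are rising, insert one negative bracket with its first run before the channel and its second run after it. Brackets for the same gap do not overlap, and no bracket encloses a wide column.

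Let $T$ be $M$ times the number of wide columns plus $3M$ times the number of brackets. Set $l=T-3M$ and $u=T+3M$. Consider a window that starts in segment $i<R$, after column $t$ and before column $t+1$. Its number of ones is
$$T+\Delta+\varepsilon,\qquad \Delta=v(i+1,t)-v(i,t).$$
Here $\varepsilon$ is the number of bracket ones before the starting offset in segment $i+1$, minus the same number in segment $i$. It is zero outside the brackets for gap $i$. Inside a negative bracket for that gap it lies in $[-3M,0]$, and equals $-3M$ between the two runs. For a positive bracket the signs are reversed.

Hence a negative bracket and the bound $l$ force $\Delta\ge0$, while a positive bracket and the bound $u$ force $\Delta\le0$. This proves (2) and the last claim.

For (3), encode an $M$-small solution in any way. We have $|\Delta|\le M$ everywhere, $\Delta\ge0$ in negative brackets, and $\Delta=0$ in positive ones. So the windows above respect both bounds. Any other window starts inside a wide column, and differs from $T$ by at most $M+2M$. ∎

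*Proof of Theorem 1.* Lemma 1 gives the first claim, and membership in NP is clear. Suppose $\Gamma$ is not tame. Use the boxes $\Phi(D,U)=\min\{f(p):D\le p\le U\}$. By Property 1, this is the cost of a staircase of order 1 with the term $f$ on its middle row.

Apply Lemmas 3, 4 and 5 to a planar graph $G$. A bounded solution of the network extends to an $M$-small solution of the grid, for a constant $M$. Indeed, channel values in a staircase lie between its least and greatest port values. Its rising paths can copy the ports, and vertices that remain undetermined can be 0.

The resulting model is therefore satisfiable iff $G$ is 3-colorable. Planar 3-colorability is NP-complete [Garey et al., 1976]. ∎

## 4 One Cost with ATMOSTSEQCARD

Theorem 1 posts terms on selected intervals. A constraint such as FOCUS is posted once, on all of $X$, and so it also charges every auxiliary variable. We now handle this case, and show that one-sided windows suffice.

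**Definition 6.** A function $f$ from nonempty 0/1 words to $\mathbb Z$ is *additive* iff there are a word $\sigma$ and an integer $\kappa$ such that $f(w\sigma w')=f(w)+f(w')+\kappa$ for all nonempty $w,w'$.

**Example 2.** The number of runs of ones is additive, with $\sigma=0$. So is any sum of costs that depend on the lengths of these runs. If a word is padded with $k-1$ zeros at each end, the sum of any integer table over its windows of width $k$ is additive, with $\sigma=0^{k-1}$.

**Theorem 2.** *Let $f$ be additive and computable in polynomial time. If $f$ is multimodular on every length, DC is polynomial for $f(X)\le y$ together with any AMONG constraints on intervals. Otherwise, satisfiability of $f(X)\le y$ is NP-complete together with any one of SEQUENCE, ATLEASTSEQCARD and ATMOSTSEQCARD.*

The upper bound of SEQUENCE was needed only for tight edges. The next lemma replaces them by a penalty.

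**Lemma 6.** *Take a grid from Lemma 4 and an integer $\Lambda\ge1$. In time polynomial in its size and $\Lambda$, one can insert rows and relax edges to obtain a grid without tight edges, together with a linear form $\ell=\sum\pm v(i,t)$, such that:*

1. *the new rows carry $[0,0]$ in the channels, and $\ell$ uses only new rows, with at most one variable in each;*
2. *every solution has $\ell\ge0$, and restricts to a solution of the old grid if $\ell<\Lambda$;*
3. *every $M$-small solution of the old grid extends to an $M$-small solution with $\ell=0$.*

*Proof of Theorem 2.* The first claim follows from the proof of Lemma 1: as $f$ is finite, we only need to evaluate it. Membership in NP is clear. Suppose that $f$ is not multimodular on length $r$.

**Two prices.** The number of ones, $p_r-p_0$, satisfies the inequality of Definition 2 with equality. Hence $f$ is not an affine function of that number on length $r$. So there are two contexts $(\varphi_1,\psi_1)$ and $(\varphi_2,\psi_2)$ whose prices
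$$\mu_j=f(\varphi_j1\psi_j)-f(\varphi_j0\psi_j)$$
satisfy $\delta=\mu_2-\mu_1\ge1$. Let $f'$ be $f$ minus $\mu_1$ times the number of ones, on length $r$. It is not multimodular either.

**The grid.** Charge $f'$ on every interior channel row of a staircase of order $K$. By Property 1, its minimum cost is an $F$-box for $F=Kf'+E$. Here $E$ is the cost of the lower and upper rows when $D=U$, which is finite and independent of $K$. Fix $K$ so large that $F$ is not multimodular. As $F$ is finite, it is then not constant, so $\{F\}$ is not tame.

Lemmas 3 and 4 turn a planar graph $G$ into a grid whose cost $C$ is the sum of $f'$ over all interior channel rows. If $G$ is 3-colorable, an $M$-small solution has $C\le y$. Otherwise no solution has $C\le y$.

Both $|y|$ and $|C|$ are polynomially bounded. We can thus apply Lemma 6 with a polynomial $\Lambda$ that exceeds every possible value of $y-C$. The two statements then hold for the new grid with cost $C+\delta\ell$. Finally, make all vertical edges on both borders rising. This preserves the $M$-small solutions.

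**The sequence.** Use the encoding of Lemma 5 with two changes.

First, replace each variable of a wide column by two *sites*, $\varphi_1x\psi_1$ and $\varphi_2x'\psi_2$. In each row, each wide column uses sites of one kind, and the unused variables are fixed to 0. If $\ell$ contains $+v(i,t)$, use the second kind in the wide columns $\le t$ of row $i$. If it contains $-v(i,t)$, use the second kind in the wide columns $>t$ of row $i$. Use the first kind everywhere else.

Second, begin and end each segment with a fixed 0. Within a segment, separate these zeros, the sites, the channels and the bracket runs by fixed copies of $\sigma$.

The added fixed letters are the same in every segment. So the proof of Lemma 5 applies once their ones are added to $T$.

Segment $i$ has $T+v(i,m)-v(i,0)$ ones. The left border gives $v(i,m)=v(i+1,0)\ge v(i,0)$ for $i<R$. The right border gives $v(R,m)\ge v(R-1,m)=v(R,0)$. Therefore:

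$$\text{the domains and the bound } l \text{ force at least } RT \text{ ones.}\tag{$*$}$$

There are exactly $RT$ ones iff $v$ is zero on both borders.

**The cost.** Let $N_j$ be the number of sites of kind $j$ whose variable is 1. By additivity, $f(X)$ is a constant plus $\mu_1N_1+\mu_2N_2$ plus the sum of $f$ over all channel rows. When $X$ has $RT$ ones, subtracting $\mu_1$ for each of them gives
$$f(X)=\text{const}+\delta N_2+C.$$
The borders are then zero, and the rows used by $\ell$ have zero differences in the channels. Hence $N_2=\ell+\text{const}$, and $f(X)=C+\delta\ell+y_0$ for a constant $y_0$ computable in polynomial time.

Thus $G$ is 3-colorable iff $f(X)\le y+y_0$ is satisfiable together with ATLEASTSEQCARD, with window bound $l$ and total $RT$.

For SEQUENCE, keep the bound $u$ and make the borders tight, which forces the same total. For ATMOSTSEQCARD, exchange 0 and 1. This preserves additivity. It also preserves the failure of multimodularity, since $p_t\mapsto t-p_t$ exchanges $\wedge$ and $\vee$. ∎

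## 5 Scheduling with Rentals

We return to the motivating problem. It is hard already for a single uniform demand.

**Corollary 1.** *Fix $len\ge2$, possibly unlimited, and fix $h$. With $q$ and the domains in the input, satisfiability is NP-complete for:*

1. *FOCUS or SPRINGYFOCUS, together with one SEQUENCE or one ATMOSTSEQCARD;*
2. *WEIGHTEDFOCUS or WEIGHTEDSPRINGYFOCUS, together with the sole demand of at least $l$ ones in every $q$ consecutive positions.*

*Proof.* Let $f$ be the least number of blocks. It is computable in polynomial time, and additive with $\sigma=0^{h+1}$ and $\kappa=0$. The profiles $(0,1,2)$ and $(1,1,1)$ cost 1 and 0, while their minimum and maximum cost 1 each. Theorem 2 gives (1).

For (2), take the ATLEASTSEQCARD instance for $h=0$, drop its total, and set $z=RT$. By $(*)$ there are at least $z$ ones, and all must be covered. So there are exactly $z$ ones, and no block contains a zero. The solutions are those of the original instance. ∎

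The condition on $len$ is sharp: for $len=1$, FOCUS is itself an AMONG constraint.

## 6 Conclusion

In both of our settings, one uniform sliding window has the same tractable costs as arbitrary interval demands, unless P = NP. Balancing costs can be propagated jointly with the demands. A finite additive cost that ever prefers concentration cannot, so separate filtering of FOCUS and its demands has no complete polynomial replacement.

Our classifications do not cover a rule with forbidden words that is posted only once, or costs that distinguish more than two values. We leave these cases open, together with the approximability of the number of rentals.

## Appendix

### A Proof of Lemma 2

We use gadgets with three terminals $o,v,v'$ and links $v-o\in[0,1]$ and $v'-o\in[0,1]$. We write $g(\alpha,\beta)$ for the cost when $v=o+\alpha$ and $v'=o+\beta$. In each construction, $o$ is drawn below the box, $v$ above it on the left, and $v'$ above it on the right. The two links pass around the sides.

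**Gluing.** Place two such gadgets in the two hemispheres of a sphere, without reflection, and identify their terminals, matching $o$ with $o$. The cyclic orders force $v$ in each gadget to be matched with $v'$ in the other. Some face contains both $v$ and $v'$, and we make it the outer face. The result is a gadget with terminals $v,v'$, whose cost for a given $o$ is
$$g_1(\alpha,\beta)+g_2(\beta,\alpha).$$
If the minimizers are exactly $(0,1)$ and $(1,0)$, then minimizing over $o$ gives Hole.

**Clause gadgets.** Suppose that $a$ and $b$ are allowed profiles of $f$, and $c=a\wedge b$ is not. Choose a maximal integer vector $H$ with $c\le H\le a\vee b$ such that no allowed profile lies between $c$ and $H$.

There are indices with $H_i<a_i$ and $H_j<b_j$. They differ because $H\ge a\wedge b$, and we may assume $i<j$. By maximality, raising either $H_i$ or $H_j$ by one admits an allowed profile. Take an $f$-box with the links
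$$D_t-o=c_t\quad\text{for all }t,$$
$$U_t-v\in[c_t-1,H_t]\quad(t\le i),\qquad U_t-v'\in[c_t-1,H_t]\quad(t>i).$$
Then $g(0,0)=\infty$. Both $g(1,0)$ and $g(0,1)$ are finite: put $o=0$ and let $U$ be the admitted profile.

Suppose instead that $d=a\vee b$ is not allowed. Choose $H$ minimal with $a\wedge b\le H\le d$ and no allowed profile between $H$ and $d$. As before, there are $i<j$ such that lowering either coordinate admits an allowed profile. Use the links $U_t-o=d_t$, with $D_t-v\in[H_t-1,d_t]$ for $t\le i$ and $D_t-v'\in[H_t-1,d_t]$ for $t>i$. Now $g(1,1)=\infty$, while $g(1,0)$ and $g(0,1)$ are finite.

**Case 1.** Every box has at most one finite value.

Then so does every $f\in\Gamma$. As $\Gamma$ is not tame, closure under $\wedge$ fails for some member, and closure under $\vee$ fails for some member. Glue the two clause gadgets. The cost is finite exactly at $(0,1)$ and $(1,0)$, and is the same at both.

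**Case 2.** Some box has two finite values.

Call an integer $\lambda$ a *rate* if some two-terminal gadget costs $\lambda(v-v')$ plus a constant for $v-v'\in\{0,1\}$, and $\infty$ otherwise. Parallel composition adds rates. Applying a gadget to $(v'+1,v)$, through one more link, negates its rate. So the rates form a group.

We claim that the difference between any two finite values of a box is a rate. First, let $p\le p'$ be distinct profiles. Among the indices with $p_t<p'_t$, choose one that minimizes $2p_t-t$. If $p_{t-1}=p_t-1$ or $p_{t+1}=p_t$, that neighbor would be a better choice. Hence raising $p_t$ by one gives a profile below $p'$. Comparable profiles are therefore joined by monotone sequences of unit steps.

Two pairs $(D,U)$ and $(D',U')$ of finite cost can thus both be widened to $(D\wedge D',U\vee U')$ by unit steps, and the cost stays finite throughout. For one such step, tie the moving port to $v$ and all other ports to $v'$, by equalities with suitable offsets. Add the link $v-v'\in[0,1]$. This is a plane gadget, so the change of cost in that step is a rate. The claim follows by summing.

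In particular, there are arbitrarily large rates of both signs. By series composition, any link can be given a cost equal to a rate times its difference, up to a constant. Summing along a path of links, we can add $\lambda(w-w')$ to the cost of a gadget, for any rate $\lambda$ and any two of its variables. The gadget remains plane.

Now take $f\in\Gamma$ that is not multimodular.

**Case 2a.** The allowed profiles of $f$ are not closed under $\wedge$, or not closed under $\vee$.

Glue two copies of the corresponding clause gadget. The costs at $(0,1)$ and $(1,0)$ are finite and equal, and one of $(0,0)$ and $(1,1)$ is forbidden. Adding $\lambda(\alpha+\beta)$, for a large rate of the appropriate sign, makes the other one more expensive.

**Case 2b.** The allowed profiles of $f$ are closed under both operations.

Choose allowed $a,b$ such that $c=a\wedge b$ and $d=a\vee b$ satisfy
$$f(c)+f(d)>f(a)+f(b),$$
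with $\sum_t(d_t-c_t)$ as small as possible. Then $a$ and $b$ are incomparable.

No allowed $e$ lies strictly between $c$ and $a$. Otherwise the pairs $(e,b)$ and $(a,e\vee b)$ would have smaller sums, so
$$f(c)+f(e\vee b)\le f(e)+f(b),\qquad f(e)+f(d)\le f(a)+f(e\vee b).$$
Adding these contradicts the choice of $a,b$. The same holds between $c$ and $b$. Every allowed $p$ between $c$ and $d$ equals $(p\wedge a)\vee(p\wedge b)$, so it is one of $c,a,b,d$.

Moreover, $(c+1)\wedge a$ is allowed, lies between $c$ and $a$, and differs from $c$. It therefore equals $a$. Thus $a-c$, and likewise $b-c$, is a nonzero 0/1 vector, and their supports are disjoint. Pick $i$ in the first support and $j$ in the second. Exchanging $a$ and $b$ if necessary, assume $i<j$.

Take an $f$-box with the links
$$D_t-o\in[c_t,d_t],\qquad U_0=D_0,\qquad U_i-v=c_i,\qquad U_j-v'=c_j.$$
Add $\sum_t(U_t-D_t)$ times a large positive rate. Every solution of finite cost has $D\le U$. For each $(\alpha,\beta)$, exactly one choice of the ports has finite cost and $D=U$, and a large enough rate makes it optimal. Up to a common constant,
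$$g(0,0)=f(c),\quad g(1,0)=f(a),\quad g(0,1)=f(b),\quad g(1,1)=f(d).$$

Glue two copies and add $\lambda(\alpha+\beta)$ with $\lambda=f(c)-f(d)$, which is a rate by the claim. The cost is $2f(c)$ at both $(0,0)$ and $(1,1)$. At $(0,1)$ and $(1,0)$ it is
$$f(a)+f(b)+f(c)-f(d)<2f(c).\qquad∎$$

### B Proof of Lemma 4

Subdivide parallel edges, and take a straight-line drawing with the given embedding and polynomially bounded integer coordinates [de Fraysseix et al., 1990]. Apply $(x,y)\mapsto(Nx+y,x+Ny)$ for a large polynomial $N$. This preserves orientation and gives the vertices distinct abscissae and distinct ordinates.

After a further polynomial enlargement, each vertex has a large square around it, and these squares have disjoint ranges in both coordinates. Each edge has a corridor, and the corridors are disjoint outside the squares. Replace each edge by a grid path in its corridor that contains a horizontal edge.

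In the square of a variable, join the arriving paths into a tree. In the square of a box, place a rectangle of height one. Its $U$ ports lie on the left part of the top side, and its $D$ ports on the right part of the bottom side. The arriving paths can be routed to the ports without crossings, because the cyclic orders agree.

Put each link on one horizontal edge of its path, negating the interval if the direction requires it. Make the other drawn edges equalities, and leave unused edges free. Add a free margin on all four sides.

Now expand each rectangle. Insert the $2r+2+K$ interior rows into its gap. A vertical edge subdivided in this way keeps its kind, so no pole ends in an inserted row. Split one column between the $U$ ports and the $D$ ports into $r+2$ columns, of which the middle $r$ are narrow. Outside the interior rows of this staircase, a split edge keeps its constraint on its first part and carries $[0,0]$ on the others. Install the constraints of the staircase.

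Any remaining narrow edge carries $[0,0]$, and any other new edge is free. These edges add no restriction on the trees or the staircases. ∎

### C Proof of Lemma 6

Let $P$ be the number of poles and $L=2\Lambda P$. Insert $2L$ rows into every gap that is not between two interior rows of a staircase. Their horizontal edges carry $[0,0]$ in the channels and are free elsewhere.

A subdivided tight or rising edge becomes a path of the same kind. The vertical channel edges in these gaps are free, and stay free. Any other free vertical edge becomes a path of $2L+1$ edges, all rising except the middle one, which is free. So far, the solutions on the old rows have not changed.

By Lemma 4(2), each pole now has a rising path of $L$ new vertices above its top end, and another below its bottom end. Choose $\Lambda$ vertices from each of these $2P$ paths, with no two in the same row. This can be done greedily, since $L=2\Lambda P$. Let $\ell$ be the sum of the chosen variables above top ends, minus the sum of those below bottom ends. Then relax every tight edge to a rising edge. This gives (1).

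Every solution of the new grid satisfies
$$\ell\ \ge\ \Lambda\sum_{\text{poles}}\bigl(v(\text{top})-v(\text{bottom})\bigr),$$
and each summand is a nonnegative integer. So $\ell\ge0$. If $\ell<\Lambda$, every pole is constant, which restores all the tight edges. This proves (2).

For (3), extend an old solution along each subdivided edge outside the channels. The lower $L$ new vertices copy the lower end, and the upper $L$ copy the upper end. Give the new channel vertices the value 0. The result is an $M$-small solution with $\ell=0$. ∎
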